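\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\Der}{Der}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\A{\mathbb{A}}
\def\T{\mathbb{T}}
\def\B{\mathcal{B}}
\def\LL{\mathcal{L}}
\def\X{\mathcal{X}}
\def\id{\mathrm{id}}

\begin{document}
\title{Closed-form values of the capacity of classical-quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which closed-form numbers are capacities of finite classical-quantum (cq-) channels with rational entries.
For channels whose optimal output state has algebraic entries, we give a complete and unconditional answer.
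The capacities are exactly the nonnegative linear forms in logarithms of positive algebraic numbers, with real algebraic coefficients, that cannot be decreased by a real Galois conjugation of the coefficients over the totally real numbers.
For example, $\sqrt2$, $\sqrt[3]{2}$ and $2-\sqrt[4]{2}$ bits occur, although none of them occurs for a rational classical channel.
Assuming Schanuel's conjecture, we show that the capacity is such a linear form only when the optimal state is algebraic, so that $\sqrt[4]{2}$ bits never occurs.
Under the same conjecture, the capacity is an elementary number if and only if the optimal state is elementary, and an explicit channel with two qubit states has a non-elementary capacity.
For one-parameter families with algebraic or elementary entries, respectively, these two equivalences hold unconditionally outside a discrete set of parameters.
\end{abstract}

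\section{Introduction}
The capacity of a channel is defined by a maximization, and a basic question is whether the maximum can be written down exactly.
Its numerical calculation is well understood, both for classical channels \cite{Arimoto,Blahut} and for cq-channels \cite{Nagaoka,Sutter,Li,RISB}.
Exact results are much rarer.
Muroga \cite{Muroga} found a formula for invertible classical channels.
Hayashi \cite{Hayashi} found its analogue for a cq-channel whose states form a basis of the Hermitian matrices.
Both formulas locate the unique output that has the same divergence from all signals, and both require this output to be a mixture of the signals.
The reference \cite{Hayashi} leaves the removal of such conditions as an open problem.
Two questions lie behind this problem.
Does the capacity of an explicitly given channel always have a closed form?
When it has one, what can that closed form be?

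This paper studies these questions for cq-channels with rational entries.
The natural closed forms for an entropic quantity are the numbers
\begin{align}
b=\beta_1\log\alpha_1+\cdots+\beta_r\log\alpha_r \label{form}
\end{align}
with real algebraic $\beta_j$ and positive algebraic $\alpha_j$.
For a rational classical channel, one term with $\beta_1=1$ always suffices.
The quantum case is different, and we prove three results about it.

First, we determine all capacities of rational cq-channels whose optimal output state is algebraic (Theorem \ref{T1}).
A nonnegative number \eqref{form} occurs exactly when it is the smallest among its real conjugates over the field of totally real numbers.
This result is unconditional.
The restriction comes from the equidistant states considered in \cite{Hayashi}.
When such a state is not unique, conjugating the eigenvectors of the optimal state produces another one, whose common divergence must be larger.
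The larger part of the proof constructs a channel for every number that passes this test.

Second, under Schanuel's conjecture, a closed form for the capacity forces a closed form of the corresponding kind for the optimal state (Theorem \ref{T2}).
Hence, under this conjecture, Theorem \ref{T1} lists all capacities of the form \eqref{form}, with no assumption on the optimal state.
It also follows that the capacity of one specific rational qubit channel cannot be written with algebraic operations, exponentials and logarithms.

Third, for one-parameter families with algebraic or elementary entries, the same principle holds with no conjecture (Theorem \ref{T3}).

Section \ref{S2} treats the classical case for contrast.
Section \ref{S3} gives the results for cq-channels, and Section \ref{S4} gives two examples.
Section \ref{S5} compares the results and methods with earlier work, and Section \ref{S6} lists open problems.
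The longer proofs are in the appendices.

\section{Capacity of classical channel}\label{S2}
Logarithms are natural, so $\beta$ bits means the value $\beta\log2$.
Let $\A$ be the field of real algebraic numbers.
Let $\T\subset\A$ be the field of totally real numbers, i.e., those whose conjugates are all real.
The extension $\T/\Q$ is Galois.
We use three $\Q$-vector spaces $\Lambda\subset\LL\subset\B$:
\begin{align*}
\Lambda:=\{q\log r\mid q,r\in\Q,\ r>0\},\quad
\LL:=\{\log\alpha\mid \alpha\in\A,\ \alpha>0\},\quad
\B:=\{\hbox{numbers of the form \eqref{form}}\}.
\end{align*}
A derivation of a field is an additive map $\partial$ of the field to itself that obeys the Leibniz rule.
In characteristic zero, an element is algebraic over a subfield $k$ if and only if every derivation that kills $k$ kills it.

The following simple observation is included only for comparison.
\begin{lemma}\label{L1}
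The capacity $C$ of a classical channel with rational transition probabilities belongs to $\LL$.
\end{lemma}
\begin{IEEEproof}
Delete the outputs that never occur.
Let $P$ be an optimal input distribution, with output distribution $Q$.
For $x\in\supp P$ we have $D(W_x\|Q)=C$.
Thus $e^C\prod_yQ(y)^{W_x(y)}$ is algebraic.
For any derivation $\partial$ of $\R$, this gives
$\sum_yW_x(y)\,\partial Q(y)/Q(y)=-e^{-C}\partial e^C$.
Multiply by $\partial P(x)$ and sum over $x$.
Since $\sum_x\partial P(x)=0$, we get $\sum_y(\partial Q(y))^2/Q(y)=0$.
Hence $\partial Q=0$ and $\partial e^C=0$.
\end{IEEEproof}
By the Gelfond--Schneider theorem, such a capacity, measured in bits, is either rational or transcendental.

\section{Capacity of classical-quantum channel}\label{S3}
\subsection{General problem description}
A cq-channel $W$ consists of density matrices $W_x$, $x\in\X=\{1,\ldots,n_1\}$, on $\C^{n_2}$.
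The sizes $n_1,n_2$ are arbitrary.
With $H(\rho):=-\Tr\rho\log\rho$ and $D(\rho\|\sigma):=\Tr\rho(\log\rho-\log\sigma)$, its capacity is \cite{Holevo,SW1}
\begin{align*}
C_q(W)=\max_P\sum_{x}P(x)D\Big(W_x\Big\|\sum_{x'}P(x')W_{x'}\Big).
\end{align*}
We use the following optimality criterion \cite{OPW,SW2}.
A distribution $P$ with output $\sigma_*=\sum_xP(x)W_x$ is optimal if and only if there is a number $c$ with $D(W_x\|\sigma_*)\le c$ for all $x$ and with equality on $\supp P$.
In this case $c=C_q(W)$, and every state $\sigma$ satisfies
\begin{align}
\sum_xP(x)D(W_x\|\sigma)=C_q(W)+D(\sigma_*\|\sigma).\label{pyth}
\end{align}
In particular, the optimal output state $\sigma_*$ is unique.
For a tensor product of channels, the capacities add and the optimal state is the tensor product of the optimal states.

By Carath\'eodory's theorem, we can fix an optimal $P$ such that the $W_x$ with $x\in\supp P$ are linearly independent.
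Write
\begin{align*}
\sigma_*=\sum_i\lambda_iE_i,\qquad h_i:=\log\lambda_i,\qquad m_i:=\Tr E_i,
\end{align*}
where the $\lambda_i$ are the distinct positive eigenvalues and the $E_i$ are the spectral projections.
The sum $\Pi:=\sum_iE_i$ is the projection onto the range of $\sum_xW_x$.
Hence its entries lie in the field generated by the entries of $W$.
The criterion gives
\begin{align}
C_q(W)=-H(W_x)-\sum_ih_i\Tr W_xE_i\quad\hbox{for }x\in\supp P.\label{KKT}
\end{align}
We consider two conditions on the channel.
\begin{description}
\item[(R)] The entries of all $W_x$ belong to $\Q(\sqrt{-1})$.
\item[(A)] The entries of $\sigma_*$ are algebraic numbers.
\end{description}
Under Condition (R), Condition (A) is equivalent to the existence of an algebraic optimal input distribution.

\subsection{Channels with algebraic optimal state}
Write $b\in\B$ as $b=\sum_j\beta_j\ell_j$, where $\beta_j\in\A$ and the $\ell_j\in\LL$ are linearly independent over $\Q$.
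By Baker's theorem (Appendix \ref{AA}), the field $K_b:=\Q(\beta_1,\beta_2,\ldots)$ depends only on $b$.
For an embedding $\tau$ into $\C$ of a field $K\supset K_b$ of algebraic numbers, we set
\begin{align*}
b^\tau:=\sum_j\tau(\beta_j)\ell_j .
\end{align*}
Thus the coefficients are conjugated and the logarithms are kept.
Again by Baker's theorem, $b^\tau$ can be computed from any expression \eqref{form} with coefficients in $K$, and $b^\tau=b$ holds only if $\tau$ is the identity on $K_b$.
We introduce a condition on the number $b$.
\begin{description}
\item[(M)] $b\le b^\tau$ for every embedding $\tau:K_b\to\R$ that is the identity on $K_b\cap\T$.
\end{description}

\begin{theorem}\label{T1}
For a real number $b$, the following are equivalent.
\begin{description}
\item[(i)] $b=C_q(W)$ for a cq-channel $W$ satisfying Conditions (R) and (A).
\item[(ii)] $b$ is a nonnegative element of $\B$ satisfying Condition (M).
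\end{description}
\end{theorem}

\begin{IEEEproof}[Proof of (i)$\Rightarrow$(ii)]
Let $K\subset\A$ be generated over $\T$ by the real and imaginary parts of the entries of the $E_i$.
The characteristic polynomial of $W_x$ has rational coefficients and real roots.
Hence $H(W_x)$ has the form \eqref{form} with coefficients in $\T$.
By \eqref{KKT}, $b\in\B$ and $K_b\subset K$.

Let $\tau:K\to\R$ be an embedding that fixes $\T$, and extend it by fixing $\sqrt{-1}$.
It commutes with complex conjugation.
Therefore the matrices $\tau(E_i)$ are mutually orthogonal Hermitian projections of ranks $m_i$, with sum $\Pi$.
So $\sigma_\tau:=\sum_i\lambda_i\tau(E_i)$ is a state.
Conjugating the coefficients in \eqref{KKT} gives $b^\tau=D(W_x\|\sigma_\tau)$ for every $x\in\supp P$.
Then \eqref{pyth} yields
\begin{align}
b^\tau-b=D(\sigma_*\|\sigma_\tau)\ge0.\label{gap}
\end{align}
Since the $\lambda_i$ are distinct, equality implies $\tau(E_i)=E_i$ for all $i$, i.e., $\tau=\id$.

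It remains to show that every embedding in Condition (M) extends to such a $\tau$.
Put $K':=\T K_b$, write $K=K'(\theta)$, and let $f$ be the minimal polynomial of $\theta$ over $K'$.
Each real root of $f$ defines a real embedding of $K$ with $b^\tau=b$.
Hence $\theta$ is the only real root, and the degree of $f$ is odd.
Now let $\tau$ be as in Condition (M).
Since $\T/\Q$ is Galois, $\T$ and $K_b$ are linearly disjoint over their intersection.
So $\tau$ extends to a real embedding of $K'$ that fixes $\T$.
The polynomial $\tau(f)$ has odd degree and therefore has a real root.
Thus $\tau$ extends to a real embedding of $K$, and \eqref{gap} applies.
\end{IEEEproof}

For the converse, we first design the optimal state and then build a channel around it.
For a positive definite symmetric matrix $M$ over $\A$, the entries of $\log M$ belong to $\B$.
We define
\begin{align*}
T(M):=-\sum_{u,v}M_{uv}\otimes(\log M)_{uv}\in\A\otimes\B ,
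\end{align*}
where tensor products of spaces of numbers are taken over $\Q$.
This tensor is additive under direct sums of matrices.

\begin{lemma}\label{L2}
Let $b\in\B$ be positive.
If some $M$ as above satisfies $\Tr M=1$ and $T(M)\in1\otimes b+\A\otimes\Lambda$, then $b$ satisfies (i) of Theorem \ref{T1}.
\end{lemma}
\begin{lemma}\label{L3}
For every $R\in\A\otimes\LL$ and every positive $w\in\A$, there is a positive definite diagonal matrix $M$ over $\A$ with $\Tr M=w$ and $T(M)\in R+\A\otimes\Lambda$.
\end{lemma}
\begin{lemma}\label{L4}
Let $b\in\B$ be positive, and let $K\subset\R$ be a number field containing $K_b$.
If $b^\tau>b$ for every real embedding $\tau\ne\id$ of $K$, then $b$ satisfies (i) of Theorem \ref{T1}.
\end{lemma}
These lemmas are proved in Appendices \ref{AB}, \ref{AC} and \ref{AD}.
Lemma \ref{L4} concerns all real embeddings, whereas Condition (M) concerns only some of them.
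We handle the others with signal states that have irrational eigenvalues.

\begin{IEEEproof}[Proof of (ii)$\Rightarrow$(i)]
A channel with one input has capacity $0$, so assume $b>0$.
Write $K_b\cap\T=\Q(\theta)$ with an algebraic integer $\theta$.
Every totally real algebraic integer is an eigenvalue of a symmetric integer matrix \cite{Estes}.
Let $A$ be such a matrix for $\theta$, with eigenvalues $a_1,\ldots,a_d$.
Choose $g\in\Q[z]$ whose values at the distinct eigenvalues are distinct and positive, with the largest value at $\theta$.
The state $\rho_N:=g(A)^N/\Tr g(A)^N$ is rational and has eigenvalues $\mu_i=g(a_i)^N/\Tr g(A)^N$.

Put $K:=K_b(a_1,\ldots,a_d)$.
An embedding $\tau$ of $K$ permutes the $a_i$, so $\tau(\mu):=(\tau(\mu_i))_i$ is a rearrangement of $\mu$.
Hence
\begin{align}
H(\rho_N)^\tau-H(\rho_N)=D(\tau(\mu)\|\mu)\ge0,\label{perm}
\end{align}
with equality only if $\tau$ fixes every $a_i$.
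If $\tau(\theta)\ne\theta$, take $i$ with $\tau(a_i)=\theta$.
Then $\tau(\mu_i)\ge1/d$ while $\mu_i\to0$, so \eqref{perm} tends to infinity as $N\to\infty$.

Fix a rational $\epsilon\in(0,1)$ with $\epsilon\log d<b$, and set
\begin{align*}
b_1:=\epsilon(\log d-H(\rho_N)),\qquad b_2:=b-b_1>0.
\end{align*}
Consider the channel with states $\epsilon\,U\rho_NU^{\mathsf T}\oplus(1-\epsilon)$, where $U$ ranges over the signed permutation matrices.
Their average is $(\epsilon I/d)\oplus(1-\epsilon)$, and each has divergence $b_1$ from it.
So $b_1$ satisfies (i).

For a real embedding $\tau\ne\id$ of $K$, we have
$b_2^\tau-b_2=(b^\tau-b)+\epsilon D(\tau(\mu)\|\mu)$.
If $\tau(\theta)\ne\theta$, this is positive for large $N$.
If $\tau(\theta)=\theta$, both terms are nonnegative by Condition (M) and \eqref{perm}, and they vanish together only for $\tau=\id$.
By Lemma \ref{L4}, $b_2$ satisfies (i) for large $N$.
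The tensor product of the two channels has capacity $b$ and satisfies Conditions (R) and (A).
\end{IEEEproof}

\subsection{Removal of Condition (A)}
A \emph{tower} is a finite sequence $x_1,\ldots,x_n\in\C$ such that, for each $j$, either $x_j$ or $e^{x_j}$ is algebraic over $\Q(x_1,e^{x_1},\ldots,x_{j-1},e^{x_{j-1}})$.
A number is \emph{elementary} if it is algebraic over $\Q(x_1,e^{x_1},\ldots,x_n,e^{x_n})$ for some tower.
These are the numbers obtained from $\Q$ by finitely many arithmetic operations, roots of polynomials, exponentials and logarithms; see \cite{Chow}.
The next theorem assumes Schanuel's conjecture, which is unproved.
\begin{description}
\item[(S)] If $y_1,\ldots,y_N\in\C$ are linearly independent over $\Q$, then $\Q(y_1,e^{y_1},\ldots,y_N,e^{y_N})$ has transcendence degree at least $N$.
\end{description}

\begin{theorem}\label{T2}
Assume (S), and let $W$ satisfy Condition (R).
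\begin{description}
\item[(i)] If $C_q(W)=\beta_0+b$ with $\beta_0\in\A$ and $b\in\B$, then $\beta_0=0$ and Condition (A) holds.
In particular, $C_q(W)$ is zero or transcendental, and $C_q(W)\in\B$ is equivalent to Condition (A).
\item[(ii)] $C_q(W)$ is elementary if and only if all entries of $\sigma_*$ are elementary.
\end{description}
\end{theorem}
The proof is in Appendix \ref{AE}.
Applying Theorems \ref{T1} and \ref{T2} to $b=\beta\log2$ gives the following.

\begin{corollary}\label{C1}
Let $\beta\ge0$ be algebraic.
If $\beta$ is the smallest real root of its minimal polynomial over $\T$, then some cq-channel satisfying Condition (R) has capacity exactly $\beta$ bits.
Under (S), the converse also holds.
\end{corollary}
Thus every nonnegative totally real number of bits occurs, and so do $\sqrt[3]2$ and $2-\sqrt[4]2$ bits.
The minimal polynomial of $\sqrt[4]2$ over $\T$ is $z^2-\sqrt2$.
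So $\sqrt[4]2$ bits does not occur under Condition (A), and under (S) it does not occur at all.

\subsection{One-parameter families}
For holomorphic germs in a variable $t$, we define towers and elementary germs in the same way, with $\C(t)$ in place of $\Q$.
A germ is \emph{algebraic} if it is algebraic over $\C(t)$.
The following theorem needs no conjecture.

\begin{theorem}\label{T3}
Let the entries of a cq-channel $W(t)$ be analytic on a real open interval.
Outside a discrete set of points, $C_q(W(t))$ and $\sigma_*(t)$ are analytic, and their germs have the following properties.
\begin{description}
\item[(i)] Suppose that the entries of $W(t)$ are algebraic.
Then $C_q(W(t))$ is a finite sum $\sum_j\beta_j(t)\log\alpha_j(t)$, with real algebraic germs $\beta_j$ and $\alpha_j>0$, if and only if the entries of $\sigma_*(t)$ are algebraic.
\item[(ii)] Suppose that the entries of $W(t)$ are elementary.
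Then $C_q(W(t))$ is elementary if and only if the entries of $\sigma_*(t)$ are elementary.
\end{description}
\end{theorem}
It is proved together with Theorem \ref{T2} in Appendix \ref{AE}.

\section{Example}\label{S4}
\subsection{An irrational algebraic number of bits}
We exhibit a matrix to which Lemma \ref{L2} applies.
Let $J:=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ and consider the $5\times5$ matrices of trace one
\begin{align*}
\sigma(z):=\frac18\Big[\diag(10-5z,\ 3z-4,\ 2+z)\oplus\Big(\frac z2I+\frac16J\Big)\Big].
\end{align*}
With $\gamma:=1+\sqrt2$ and the projection $E:=(I+J/\sqrt2)/2$, we have
\begin{align*}
M:=\sigma(\sqrt2)=\frac{\sqrt2}8\Big[\diag(5\gamma^{-1},\ \gamma^{-2},\ \gamma)\oplus\frac13(I+E)\Big].
\end{align*}
The coefficient of $\log\gamma$ in $8\Tr\sigma(z)\log M$ is $-(10-5z)-2(3z-4)+(2+z)=0$.
Also, $\log(I+E)=E\log2$ and $\Tr JE=\sqrt2$.
Hence, for every rational $z$,
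\begin{align*}
-\Tr\sigma(z)\log M\in b+\Lambda,\qquad b:=\frac{2-\sqrt2}{48}\log2 .
\end{align*}
This says that $T(M)\in1\otimes b+\A\otimes\Lambda$.
Lemma \ref{L2} gives a rational channel of capacity $b$, and $48$ copies of it have capacity $2-\sqrt2$ bits.

\subsection{Two qubit states with no closed form}\label{S42}
For $0<\epsilon<1/2$, put $w:=2\sqrt{\epsilon(1-\epsilon)}$ and consider
\begin{align*}
W_1:=\begin{pmatrix}1-\epsilon&0\\0&\epsilon\end{pmatrix},\qquad
W_2:=\begin{pmatrix}1-\epsilon&w/2\\w/2&\epsilon\end{pmatrix}.
\end{align*}
The state $W_2$ is pure.
For $\epsilon=1/5$ we have $w/2=2/5$, so Condition (R) holds.

\begin{corollary}\label{C2}
The capacity of this channel is not an elementary function of $\epsilon$ on any interval.
Under (S), its value at $\epsilon=1/5$ is not an elementary number.
\end{corollary}
\begin{IEEEproof}
Let $r$ be the length of the Bloch vector of $\sigma_*$, and put
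\begin{align*}
h:=\log\frac{1+r}{1-r},\qquad q:=\sqrt{1-(1-2\epsilon)^2/r^2}.
\end{align*}
Both inputs are used, and the equation $D(W_1\|\sigma_*)=D(W_2\|\sigma_*)$ reads
\begin{align}
qh=-\frac2w\big(\epsilon\log\epsilon+(1-\epsilon)\log(1-\epsilon)\big).\label{qh}
\end{align}
Suppose that the capacity is elementary.
By Theorem \ref{T3} or Theorem \ref{T2}, so is $r$.
Take a tower for $r$ that starts with $x_1=\log\epsilon$ and $x_2=\log(1-\epsilon)$.
Let $X_j$ and $k_j$ be the space and the field of its first $j$ terms, as defined in Appendix \ref{AA}.
By \eqref{qh}, a field $k_j$ with $j\ge2$ contains all of $r,h,e^h$ as soon as it contains one of them.
Let $j\ge2$ be the least such index.
By \eqref{rel}, $h\in X_j$.
If $j>2$, then $x_j$ or $e^{x_j}$ lies in $k_{j-1}$, and hence so does $h$ or $e^h$.
This contradicts the choice of $j$.
Thus $h\in X_2$, and $e^h$, $r$ and $q$ are algebraic.

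Let $a_1,a_2\in\Q$ be the coefficients of $x_1,x_2$ in $h$.
Since $x_1,x_2$ are algebraically independent over the algebraic numbers or germs, \eqref{qh} gives
$qa_1=-2\epsilon/w$ and $qa_2=-2(1-\epsilon)/w$.
In the function case, $\epsilon/(1-\epsilon)$ would be constant, which is absurd.

Let $\epsilon=1/5$.
Then $q$ and $r^2$ are rational, and $e^h=(5^5/2^8)^{1/(2q)}$.
All conjugates of this number have the same modulus.
If $r$ were irrational, $e^{-h}$ would be one of them.
So $r$ and $e^h$ are rational, and $1/(2q)$ is a positive integer.
Now $e^h\ge3125/256$ gives $r>0.84$, whereas $q\le1/2$ gives $r=(3/5)/\sqrt{1-q^2}<0.7$.
This is a contradiction.
\end{IEEEproof}

\section{Comparison}\label{S5}
For a rational channel, the formulas of \cite{Muroga,Hayashi} return elementary numbers.
By Corollary \ref{C2}, under (S), no method with this property covers all rational cq-channels, even if it uses a different formula for each channel.

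Theorem \ref{T1} also contains values that the formula of \cite{Hayashi} does not reach.
Suppose that Conditions (R) and (A) hold and that this formula applies.
Then the $W_x$ span all matrices, and \eqref{KKT} holds for every $x$.
Put $b:=C_q(W)$.
For an automorphism $\tau$ of $\overline\Q$ over $\T(\sqrt{-1})$, conjugating \eqref{KKT} gives
$\sum_ih_i\tau(E_i)+b^\tau I=\sum_ih_iE_i+bI$.
Taking the trace yields $b^\tau=b$.
So $K_b\subset\T$, which excludes, for example, $\sqrt[3]2$ bits.

Other recent work on exactness addresses different questions.
The reference \cite{BSP} shows that optimal inputs are not Turing computable from computable real channel entries.
The reference \cite{Khan} shows that the capacity of one-bit MIMO channels is almost never analytic on the whole range of powers.
The reference \cite{Pirandola} gives convergent series for the amplitude damping channel.
These works do not restrict the arithmetic nature of the capacity of a single channel, and we know of no earlier classification of cq-capacities.
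The closest analogue of Theorem \ref{T1} that we know is Lind's theorem \cite{Lind}, which describes the entropies of mixing shifts of finite type by a condition on Galois conjugates.

Several tools are borrowed.
For diagonal matrices, $T(M)$ is the tensor form of entropy studied by Cathelineau \cite{Cathelineau}, a relative of the Dehn invariant.
Adjusting individual signals by a symmetric classical channel, as in Appendix \ref{AB}, is in the spirit of Shor's channel extension \cite{Shor}.
Counting derivations that respect the exponential goes back to Ax \cite{Ax}; see also \cite{Kirby}.
The descent along a tower in Section \ref{S42} follows Lin \cite{Lin} and Chow \cite{Chow}.
That descent concerns the solution of an equation, here the optimizer.
Theorems \ref{T2} and \ref{T3} supply the passage to the optimal value.

Finally, removing (S) from Theorem \ref{T2} would have consequences in number theory.
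By Theorem \ref{T1}, $\sqrt2\log2$ and $\sqrt2\log3$ are capacities of rational cq-channels.
Their direct sum has capacity $\log(2^{\sqrt2}+3^{\sqrt2})$.
The traces of the two blocks of its optimal state have the transcendental ratio $(2/3)^{\sqrt2}$.
So the conclusion of Theorem \ref{T2}(i) implies that $2^{\sqrt2}+3^{\sqrt2}$ is transcendental, which to our knowledge is open.

\section{Conclusion and future study}\label{S6}
We have classified the capacities of rational cq-channels with an algebraic optimal state.
Under Schanuel's conjecture, these are all the capacities of rational cq-channels that are linear forms in logarithms, and some rational cq-channels have no elementary capacity.

Three problems remain.
Our construction gives no useful bound on $n_1$ or $n_2$, and the values that occur in a fixed dimension are unknown.
We have not classified the elementary capacities outside $\B$.
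We also do not know whether one can decide, from the entries of a rational channel, if its capacity is elementary.

\appendices
\section{Summary for transcendence theory and convex cones}\label{AA}
Baker's theorem \cite{Baker} states that logarithms of algebraic numbers that are linearly independent over $\Q$ are linearly independent over $\overline\Q$.

Ax's theorem \cite{Ax} states the following.
If $N\ge1$ holomorphic germs $y_1,\ldots,y_N$ are linearly independent over $\Q$ modulo constants, then $\C(y_1,e^{y_1},\ldots,y_N,e^{y_N})$ has transcendence degree at least $N+1$ over $\C$.

We treat two cases together.
\begin{itemize}
\item In the \emph{number case}, $\Omega:=\C$, $k_0:=\overline\Q$ and $X_0:=\{0\}$, and we assume (S).
\item In the \emph{function case}, $\Omega$ is the field of meromorphic germs at a real point $t_0$, $k_0$ is its subfield of algebraic germs, and $X_0:=\C$.
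Only holomorphic germs are exponentiated.
\end{itemize}
In both cases, $N$ elements that are linearly independent over $\Q$ modulo $X_0$ generate, together with their exponentials, a field of transcendence degree at least $N$ over $k_0$.
In particular, logarithms of elements of $k_0$ that are independent modulo $X_0$ are algebraically independent over $k_0$.

The \emph{space} of a tower $x_1,\ldots,x_n$ is $X:=X_0+\sum_j\Q x_j$.
Its \emph{field} $k$ consists of the elements of $\Omega$ that are algebraic over $k_0(X,e^X)$.
Each term of the tower raises the transcendence degree by at most one, and by zero if it does not enlarge the space.
So $\td(k/k_0)\le\dim_\Q X/X_0$.
Consequently,
\begin{align}
\td\big(k(y_1,e^{y_1},\ldots,y_r,e^{y_r})/k\big)\ge r
\quad\hbox{if $y_1,\ldots,y_r$ are linearly independent over $\Q$ modulo $X$.}\label{rel}
\end{align}
Towers can be concatenated, so finitely many elementary quantities lie in the field of one tower.

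We also use two standard facts.
First, a number field $K$ is dense in $\R\otimes K\cong\prod_\tau K_\tau$.
Here $\tau$ ranges over the embeddings up to complex conjugation, $K_\tau$ is $\R$ or $\C$, and $a\otimes x$ corresponds to $(a\tau(x))_\tau$.
Second, in finite dimension, an interior point of the closure of a convex cone belongs to the cone.
If this point and the generators of the cone have coordinates in a subfield of $\R$, then the point is a nonnegative combination of finitely many generators with coefficients in that subfield.

\section{Proof of Lemma \ref{L2}}\label{AB}
\noindent{\bf Step 1:}\quad
Write $M=\sum_{j=0}^ra_jM_j$, where $a_0=1,a_1,\ldots,a_r\in\A$ are linearly independent over $\Q$ and the $M_j$ are rational symmetric matrices.
Then $\Tr M_j=\delta_{j0}$ and $T(M)=\sum_ja_j\otimes(-\Tr M_j\log M)$.
The assumption gives $-\Tr M_j\log M\in\delta_{j0}b+\Lambda$.
Hence $\sigma(z):=M_0+\sum_{j\ge1}z_jM_j$ has trace one and satisfies
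\begin{align}
-\Tr\sigma(z)\log M\in b+\Lambda\quad\hbox{for }z\in\Q^r.\label{cross}
\end{align}

Let $\mathcal O$ be the set of real positive definite states $\rho$ with $D(\rho\|M)<b$.
It is an open neighborhood of $M$ among real states.
Choose finitely many $z_x\in\Q^r$ such that $\sigma(z_x)\in\mathcal O$ and $M$ is in the convex hull of the $\sigma(z_x)$.

\noindent{\bf Step 2:}\quad
By the Cayley transform, rational matrices are dense in the special orthogonal group.
So the rational states with rational eigenvalues are dense among real states.
Each $\sigma(z_x)$ is therefore a convex combination, with rational weights, of such states in $\mathcal O$.
Allowing repetitions, we can write
$\sigma(z_x)=\frac1N\sum_{s\in\Z_N}\rho_{x,s}$
with one $N$ for all $x$.
Here $\rho_{x,s}\in\mathcal O$ is rational and $H(\rho_{x,s})\in\Lambda$.
For $u\in\Z_N$, define
\begin{align*}
V_{x,u}:=\frac1N\sum_{s\in\Z_N}|s\rangle\langle s|\otimes\rho_{x,s+u}.
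\end{align*}
The average over $u$ is $(I/N)\otimes\sigma(z_x)$, and
\begin{align*}
D\big(V_{x,u}\big\|(I/N)\otimes M\big)=\frac1N\sum_sD(\rho_{x,s}\|M)=:b-t_x .
\end{align*}
We have $t_x>0$ by the definition of $\mathcal O$, and $t_x\in\Lambda$ by \eqref{cross}.

\noindent{\bf Step 3:}\quad
Write $t_x=\frac1m\log(G/g_x)$ with positive integers $m$, $G$ and $g_x\le G$, where $m$ and $G$ do not depend on $x$.
For $v\in\Z_G$, let $V'_{x,v}$ be the following distribution, viewed as a diagonal state.
With probability $1/m$ it is uniform on $\{v+1,\ldots,v+g_x\}\subset\Z_G$, and otherwise it is an erasure symbol.
Its average $\overline{V}$ over $v$ does not depend on $x$, and $D(V'_{x,v}\|\overline V)=t_x$.

The rational states $W_{x,u,v}:=V_{x,u}\otimes V'_{x,v}$ all have divergence $b$ from the algebraic state $(I/N)\otimes M\otimes\overline V$.
This state lies in their convex hull.
By the optimality criterion, it is the optimal state and the capacity is $b$.
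\hfill$\blacksquare$

\section{Proof of Lemma \ref{L3}}\label{AC}
Write $R=\sum_ja_j\otimes\log\alpha_j$, and let $K\subset\R$ be a number field containing $w$ and all $a_j,\alpha_j$.
Call $t\in K$ \emph{admissible} if $t>0$ and every embedding $\tau\ne\id$ of $K$ into $\C$ satisfies $|\tau(t)|<t$ and $\tau(t)\notin[0,\infty)$.
An admissible $t$ generates $K$, so the numbers $\tau(t)$ are distinct.

Let $\alpha\in K$ be positive.
Take $t\in K$ whose component at $\id$ is large, whose other real components are small and negative, and whose complex components are small with generic arguments.
Such a $t$ exists by density, and both $t$ and $\alpha^2t$ are admissible.
We have $2\log\alpha=\log(\alpha^2t)-\log t$.
Hence $R$ is a nonempty finite sum of terms $a\otimes\log t$ with $a\in K$ and $t$ admissible.
Dividing $w$ equally among the terms and taking a direct sum, we may assume $R=a\otimes\log t$.

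Consider the convex cone in $(\R\otimes K)^2$ generated by the vectors $(t^n,nt^n)$, $n\in\Z$.
The values of a real linear functional at these vectors have the form
\begin{align*}
s_n=\sum_{\tau:K\to\C}(A_\tau+nB_\tau)\tau(t)^n .
\end{align*}
Suppose that $s_n\ge0$ for all $n\in\Z$.
The poles of the rational function $\sum_{n\ge0}s_{-n}z^n$ are exactly the $\tau(t)$ with $(A_\tau,B_\tau)\ne(0,0)$.
If some $\tau\ne\id$ occurs, the radius of convergence is less than $t$.
By Pringsheim's theorem, a power series with nonnegative coefficients is singular at the positive point of its circle of convergence.
This gives a pole in $(0,t)$, contrary to admissibility.
Hence $s_n=(A_{\id}+nB_{\id})t^n$, which forces $B_{\id}=0$ and $A_{\id}\ge0$.

By the separation theorem, the closure of the cone contains the half-space $\{(x,y)\mid x_{\id}\ge0\}$.
The point $(w,-a)$ is interior to this half-space.
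So there are finitely many positive rationals $c_n$ with
\begin{align*}
\sum_nc_nt^n=w,\qquad\sum_nnc_nt^n=-a .
\end{align*}
The matrix $M:=\diag(c_nt^n)_n$ has trace $w$, and
$T(M)=-\sum_nc_nt^n\otimes(\log c_n+n\log t)\in a\otimes\log t+\A\otimes\Lambda$.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{L4}}\label{AD}
\noindent{\bf Step 1:}\quad
Write $b=\sum_j\beta_j\ell_j$ with $\beta_j\in K$ and with $\ell_j\in\LL$ linearly independent over $\Q$.
Let $U:=\sum_j\Q\ell_j$.
We regard $\A\otimes K\otimes U$ as a subspace of $\A\otimes\B$ by multiplying the last two factors.
Scalars act on the first factor.
Define
\begin{align*}
\Delta:=\sum_j(1\otimes\beta_j-\beta_j\otimes1)\otimes\ell_j ,
\qquad\hbox{so that}\qquad 1\otimes b\in\Delta+\A\otimes\LL .
\end{align*}
For $s\in K$, let $E(s)$ be the orthogonal projection onto $(1,s)\in\R^2$, and put
$\omega(s):=1\otimes1-\sum_{u,v}E(s)_{uv}\otimes E(s)_{uv}\in\A\otimes K$.
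Its component at an embedding $\tau$ is
\begin{align}
1-\Tr E(s)\tau(E(s))=\frac{(s-\tau(s))^2}{(1+s^2)(1+\tau(s)^2)}.\label{omega}
\end{align}
Both $\Delta$ and the elements $\omega(s)\otimes\ell$ with $\ell\in U$ have component zero at $\id$.
So they lie in the real vector space $\mathcal V:=\prod_{\tau\ne\id}K_\tau\otimes U$.

\noindent{\bf Step 2:}\quad
Let $\mathcal C\subset\mathcal V$ be the convex cone generated by the $\omega(s)\otimes\ell$ with $s\in K$, $\ell\in U$ and $\ell>0$.
We show that $\Delta\in\mathcal C$.

Fix $\tau\ne\id$.
By density, we can let $\tau(s)$ tend to any $z\in K_\tau$ with $z^2\ne-1$, while all other components of $s$ tend to $0$.
By \eqref{omega}, the limit of $\omega(s)$ is supported at $\tau$ and equals $z^2/(1+z^2)$ there.
If $\tau$ is complex, this value can be any complex number other than $1$.
Then the closure of $\mathcal C$ contains the whole factor $K_\tau\otimes U$.
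If $\tau$ is real, the value can be positive.
Then the closure contains the half-space $\{\sum_jy_j\otimes\ell_j\mid\sum_jy_j\ell_j\ge0\}$ of that factor.

The component of $\Delta$ at a real $\tau\ne\id$ has $y_j=\tau(\beta_j)-\beta_j$, so $\sum_jy_j\ell_j=b^\tau-b>0$.
Thus $\Delta$ is interior to the closure of $\mathcal C$.
Therefore it is a finite sum
\begin{align*}
\Delta=\sum_\nu c_\nu\,\omega(s_\nu)\otimes u_\nu
\end{align*}
with $s_\nu\in K$, positive $c_\nu\in\A$ and positive $u_\nu\in U$.
The sum is empty when $K=\Q$.

\noindent{\bf Step 3:}\quad
For a positive integer $N$, define the algebraic numbers and matrices
\begin{align*}
\gamma_\nu:=e^{Nu_\nu},\qquad
a_\nu:=\frac{c_\nu}{N(\gamma_\nu-1)},\qquad
M_\nu:=a_\nu\big(I+(\gamma_\nu-1)E(s_\nu)\big).
\end{align*}
Then $\log M_\nu=(\log a_\nu)I+Nu_\nu E(s_\nu)$.
Expand $T(M_\nu)$ bilinearly.
Since $\Tr E(s_\nu)=1$, every term that involves $I$ belongs to $\A\otimes\LL$.
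Hence $T(M_\nu)\in c_\nu\,\omega(s_\nu)\otimes u_\nu+\A\otimes\LL$, and
\begin{align*}
R:=1\otimes b-\sum_\nu T(M_\nu)\in\A\otimes\LL .
\end{align*}
Also, $\Tr M_\nu=a_\nu(\gamma_\nu+1)\to0$ as $N\to\infty$.
Fix $N$ such that $w:=1-\sum_\nu\Tr M_\nu>0$.
Let $M'$ be the matrix that Lemma \ref{L3} gives for $R$ and $w$.
Then $M'\oplus\bigoplus_\nu M_\nu$ satisfies the assumption of Lemma \ref{L2}.
\hfill$\blacksquare$

\section{Proofs of Theorems \ref{T2} and \ref{T3}}\label{AE}
We use the two cases of Appendix \ref{AA}, and write $C:=C_q(W)$ and $H_x:=H(W_x)$.

In the function case, choose $\supp P$ as the first possible set in a fixed ordering of the subsets of $\X$.
On a compact subinterval, the data $P$, $\lambda_i$, $h_i$, $E_i$, $C$ and the eigenvalues of the $W_x$ are definable in the real field with exponentiation and restricted analytic functions.
A definable function of one variable in this structure is analytic outside a finite set \cite{DM}.
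Hence, outside a discrete set, all these data are analytic, and all supports, ranks and multiplicities are locally constant.
We take $t_0$ outside this set.
Formulas that contain complex conjugation are read pointwise, for real $t\ne t_0$ near $t_0$.

The ``if'' parts of both theorems follow from \eqref{KKT}.
For the other parts we need two lemmas.
Derivations act on matrices entrywise.

\begin{lemma}\label{L5}
Let $\partial$ be a derivation of a subfield of $\Omega$ that contains all $\lambda_i,h_i,H_x$ and the entries of all $E_i,W_x$.
Assume that $\partial W_x=0$ for all $x$.
Then
\begin{align}
\sum_im_i\lambda_i\,\partial h_i&=-\partial C-\sum_xP(x)\,\partial H_x,\label{I1}\\
\sum_im_i\overline{\partial\lambda_i}\,\partial h_i+\Gamma(\partial)&=-\sum_x\overline{\partial P(x)}\,\partial H_x,\label{I2}\\
\sum_im_i\overline{\partial\lambda_i}\,h_i&=-\sum_x\overline{\partial P(x)}\,H_x,\label{I3}
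\end{align}
where $\Gamma(\partial)\ge0$, and $\Gamma(\partial)=0$ only if $\partial E_i=0$ for all $i$.
\end{lemma}
\begin{IEEEproof}
The field contains $C$ by \eqref{KKT}.
It contains the $P(x)$ because the $W_x$ with $x\in\supp P$ are linearly independent.
Put $L:=\sum_ih_iE_i$ and $N_{ij}:=E_i(\partial E_j)E_j$ for $i\ne j$.
Differentiating $E_iE_j=\delta_{ij}E_i$ and using $\partial\Pi=0$ gives $\partial E_j=\sum_{i\ne j}(N_{ij}-N_{ji})$.
Hence
\begin{align*}
\partial\sigma_*=\sum_i(\partial\lambda_i)E_i+\sum_{i\ne j}(\lambda_j-\lambda_i)N_{ij},\qquad
\partial L=\sum_i(\partial h_i)E_i+\sum_{i\ne j}(h_j-h_i)N_{ij}.
\end{align*}
The matrices $E_i$ and $N_{ij}$ are mutually orthogonal for the Hilbert--Schmidt inner product.
So the left sides of \eqref{I1}, \eqref{I2} and \eqref{I3} equal
$\Tr\sigma_*\partial L$, $\Tr(\partial\sigma_*)^\dagger\partial L$ and $\Tr(\partial\sigma_*)^\dagger L$, respectively, where
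\begin{align*}
\Gamma(\partial):=\sum_{i\ne j}(\lambda_j-\lambda_i)(h_j-h_i)\Tr N_{ij}^\dagger N_{ij}.
\end{align*}
The coefficients in this sum are positive because the logarithm is increasing.

For $x\in\supp P$, \eqref{KKT} gives $\Tr W_xL=-C-H_x$ and $\Tr W_x\partial L=-\partial C-\partial H_x$.
The right sides follow from these relations, together with
$(\partial\sigma_*)^\dagger=\sum_x\overline{\partial P(x)}W_x$ and $\sum_x\partial P(x)=0$.
\end{IEEEproof}

Now let $X$ and $k$ be the space and the field of a tower such that $k$ contains all $H_x$ and the entries of all $W_x$.
Let $F$ be generated over $k$ by the $\lambda_i$, the $h_i$ and the entries of the $E_i$.
Renumber so that $h_1,\ldots,h_r$ form a basis of $\sum_i\Q h_i$ modulo $X$, and write
\begin{align*}
h_i=\sum_{j\le r}a_{ij}h_j+\xi_i,\qquad a_{ij}\in\Q,\quad\xi_i\in X .
\end{align*}
Any derivation that is defined on the $\lambda_i$ and kills the $e^{\xi_i}$ satisfies
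\begin{align}
\frac{\partial\lambda_i}{\lambda_i}=\sum_{j\le r}a_{ij}\frac{\partial\lambda_j}{\lambda_j}.\label{mult}
\end{align}
Let $\Der(F/k)$ be the $F$-vector space of derivations of $F$ that kill $k$.
Its dimension is $\td(F/k)$.
Put $\eta_i(\partial):=\partial h_i-\partial\lambda_i/\lambda_i$.
On $\Der(F/k)$ we have $\eta_i=\sum_{j\le r}a_{ij}\eta_j$.

\begin{lemma}\label{L6}
The map $(\eta_1,\ldots,\eta_r):\Der(F/k)\to F^r$ is bijective.
If $C\in k$, then
\begin{align}
\sum_im_i\lambda_ia_{ij}=0\quad\hbox{for }j=1,\ldots,r,\label{dehn}
\end{align}
and all $\lambda_i$ and all entries of the $E_i$ belong to $k$.
\end{lemma}
\begin{IEEEproof}
If $\partial$ is in the kernel, then $\partial h_i=\partial\lambda_i/\lambda_i$ for all $i$.
So \eqref{I2} becomes $\sum_im_i|\partial\lambda_i|^2/\lambda_i+\Gamma(\partial)=0$.
Thus $\partial$ kills all generators of $F$, and the map is injective.
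By \eqref{rel}, $\td(F/k)\ge r$, so it is bijective.

Assume $C\in k$, and let $\partial\in\Der(F/k)$.
By \eqref{I1} and $\sum_im_i\lambda_i=1$, we have
\begin{align*}
0=\sum_im_i\lambda_i\eta_i(\partial)=\sum_{j\le r}\Big(\sum_im_i\lambda_ia_{ij}\Big)\eta_j(\partial).
\end{align*}
Surjectivity gives \eqref{dehn}.
Differentiating \eqref{dehn} and using \eqref{mult}, we obtain
\begin{align}
\sum_im_i\frac{|\partial\lambda_i|^2}{\lambda_i}
=\sum_{j\le r}\frac{\partial\lambda_j}{\lambda_j}\ \overline{\sum_im_ia_{ij}\,\partial\lambda_i}=0 .\label{fisher}
\end{align}
So $\partial\lambda_i=0$ for all $i$.
Then \eqref{I2} gives $\Gamma(\partial)=0$, and hence $\partial E_i=0$.
Since $\partial$ is arbitrary and $k$ is algebraically closed in $\Omega$, the claim follows.
\end{IEEEproof}

\noindent{\bf Step 1: Part (ii) of both theorems.}\quad
The entries of the $W_x$ and the $H_x$ are elementary.
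If $C$ is elementary, choose a tower whose field $k$ contains all these quantities.
By Lemma \ref{L6}, the entries of $\sigma_*$ belong to $k$, so they are elementary.

\noindent{\bf Step 2: The constant term in Theorem \ref{T2}(i).}\quad
For part (i) of either theorem, consider the logarithms in the given expression for $C$ and the logarithms of the positive eigenvalues of the $W_x$.
Choose among them a basis $\ell_1,\ldots,\ell_n$ of their $\Q$-span modulo $X_0$.
This basis is a tower.
Its space $X$ satisfies $e^X\subset k_0$, and the $\ell_j$ form a transcendence basis of its field $k$ over $k_0$.

In the number case, extend the derivation $\sum_j\ell_j\,\partial/\partial\ell_j$ from $k$ to $F$.
By Lemma \ref{L6}, we can add an element of $\Der(F/k)$ so that the resulting derivation $\partial$ satisfies $\eta_j(\partial)=h_j$ for $j\le r$.
Since $\partial\xi_i=\xi_i$ and $\partial e^{\xi_i}=0$, we get $\partial h_i=\partial\lambda_i/\lambda_i+h_i$ for all $i$.
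Also, $\partial H_x=H_x$.
Subtracting \eqref{I3} from \eqref{I2} gives
\begin{align*}
\sum_im_i|\partial\lambda_i|^2/\lambda_i+\Gamma(\partial)=0 .
\end{align*}
Hence $\partial E_i=0$ and $\partial h_i=h_i$, and \eqref{KKT} yields $\partial C=C$.
On the other hand, $\partial(\beta_0+b)=b$.
Therefore $\beta_0=0$.

\noindent{\bf Step 3: The eigenvalues are algebraic.}\quad
We return to both cases, with the tower of Step 2.
Since $C\in k$, Lemma \ref{L6} gives \eqref{dehn} and shows that the $\lambda_i$ and the entries of the $E_i$ lie in $k$.
Any derivation of $k$ that kills $k_0$ kills the $e^{\xi_i}$.
So it satisfies \eqref{mult}, and hence \eqref{fisher}.
Thus it kills every $\lambda_i$, which shows $\lambda_i\in k_0$.

\noindent{\bf Step 4: The projections are algebraic.}\quad
By Step 3, we can append $h_1,\ldots,h_r$ to the list of the $\ell_j$.
The properties stated at the start of Step 2 remain true for the enlarged $X$ and $k$, and now all $h_i$ belong to $X$.
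Let $\partial=\partial/\partial\ell_j$ on $k$.
Then $\partial h_i$, $\partial H_x$ and $\partial C$ are real elements of $k_0$, so $\partial$ kills them.
Applying $\partial$ to \eqref{I1} gives $\sum_x\partial P(x)\,\partial H_x=0$.
Since the $\partial H_x$ are real, the right side of \eqref{I2} vanishes.
As $\partial\lambda_i=0$, we obtain $\Gamma(\partial)=0$, and so $\partial E_i=0$.
This holds for every $j$.
Hence the entries of the $E_i$, and therefore those of $\sigma_*$, belong to $k_0$.
This proves part (i) of both theorems.
\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Hayashi} M. Hayashi, ``Analytical algorithm for capacities of classical and classical-quantum channels,'' arXiv:2201.02450.
\bibitem{Muroga} S. Muroga, ``On the capacity of a discrete channel. I,'' \emph{J. Phys. Soc. Japan}, vol. 8, pp. 484--494, 1953.
\bibitem{Arimoto} S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, pp. 14--20, 1972.
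\bibitem{Blahut} R. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, pp. 460--473, 1972.
\bibitem{Nagaoka} H. Nagaoka, ``Algorithms of Arimoto-Blahut type for computing quantum channel capacity,'' in \emph{Proc. IEEE ISIT}, 1998, p. 354.
\bibitem{Sutter} D. Sutter, T. Sutter, P. Mohajerin Esfahani, and R. Renner, ``Efficient approximation of quantum channel capacities,'' arXiv:1407.8202.
\bibitem{Li} H. Li and N. Cai, ``A Blahut-Arimoto type algorithm for computing classical-quantum channel capacity,'' arXiv:1904.11188.
\bibitem{RISB} N. Ramakrishnan, R. Iten, V. B. Scholz, and M. Berta, ``Computing quantum channel capacities,'' arXiv:1905.01286.
\bibitem{Holevo} A. S. Holevo, ``The capacity of the quantum channel with general signal states,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, pp. 269--273, 1998.
\bibitem{SW1} B. Schumacher and M. D. Westmoreland, ``Sending classical information via noisy quantum channels,'' \emph{Phys. Rev. A}, vol. 56, pp. 131--138, 1997.
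\bibitem{OPW} M. Ohya, D. Petz, and N. Watanabe, ``On capacities of quantum channels,'' \emph{Probab. Math. Statist.}, vol. 17, pp. 179--196, 1997.
\bibitem{SW2} B. Schumacher and M. D. Westmoreland, ``Optimal signal ensembles,'' \emph{Phys. Rev. A}, vol. 63, 022308, 2001.
\bibitem{Estes} D. R. Estes, ``Eigenvalues of symmetric integer matrices,'' \emph{J. Number Theory}, vol. 42, pp. 292--296, 1992.
\bibitem{Chow} T. Y. Chow, ``What is a closed-form number?'' \emph{Amer. Math. Monthly}, vol. 106, pp. 440--448, 1999.
\bibitem{Lin} F.-C. Lin, ``Schanuel's conjecture implies Ritt's conjectures,'' \emph{Chinese J. Math.}, vol. 11, pp. 41--50, 1983.
\bibitem{BSP} H. Boche, R. F. Schaefer, and H. V. Poor, ``Algorithmic computability and approximability of capacity-achieving input distributions,'' arXiv:2202.12617.
\bibitem{Khan} A. Khan, ``The capacity of a one-bit MIMO channel almost never has an exact expression: Non-analyticity in the power,'' arXiv:2612.27133.
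\bibitem{Pirandola} S. Pirandola, ``Exact series formulas for the capacities of the amplitude damping channel,'' arXiv:2609.31609.
\bibitem{Lind} D. A. Lind, ``The entropies of topological Markov shifts and a related class of algebraic integers,'' \emph{Ergodic Theory Dynam. Systems}, vol. 4, pp. 283--300, 1984.
\bibitem{Cathelineau} J.-L. Cathelineau, ``Sur l'homologie de $\mathrm{SL}_2$ \`a coefficients dans l'action adjointe,'' \emph{Math. Scand.}, vol. 63, pp. 51--86, 1988.
\bibitem{Shor} P. W. Shor, ``Equivalence of additivity questions in quantum information theory,'' \emph{Commun. Math. Phys.}, vol. 246, pp. 453--472, 2004.
\bibitem{Ax} J. Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol. 93, pp. 252--268, 1971.
\bibitem{Kirby} J. Kirby, ``Exponential algebraicity in exponential fields,'' \emph{Bull. London Math. Soc.}, vol. 42, pp. 879--890, 2010.
\bibitem{Baker} A. Baker, \emph{Transcendental Number Theory}. Cambridge University Press, 1975, Theorem 2.1.
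\bibitem{DM} L. van den Dries and C. Miller, ``On the real exponential field with restricted analytic functions,'' \emph{Israel J. Math.}, vol. 85, pp. 19--56, 1994.
\end{thebibliography}
\end{document}
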